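# Learning the best rank discriminant rule from samples on different scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two $d$-variate populations have been observed in $B$ earlier samples of size $N$. Every sample, including the current one, is recorded after its own unknown increasing transformation of each coordinate. We determine how closely a rank rule can approach the best rank rule designed with full knowledge of the populations. Only continuity of the marginals is assumed, and the excess probability of error is averaged over current training sizes $0,\dots,N-1$. For fixed $d$ and $N^{d-1}\le B\le N^d$, the minimax excess equals $(N^{d-1}/B)^{d/(4d-2)}$ up to a factor $N^{o(1)}$. For $d\ge2$ this factor is a power of $\log N$, and the excess stays away from zero when $B$ is below $N^{d-1}$ by a suitable power of $\log N$. For $d=1$ the excess is at most $B^{-1/2+o(1)}$ uniformly in $N$, and $O(B^{-1/9})$ is attainable without averaging.

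**Keywords:** Rank discrimination; Empirical Bayes rule; Minimax excess error; Coordinatewise ranks; Batch effects; Metric entropy

## 1. Introduction

Rank discriminant rules, such as those of Randles et al. (1978) and Conover and Iman (1980), are unaffected by an increasing change of the measurement scale. Ćwik and Mielniczuk (1995) pointed out a consequence: the performance of such a rule can be computed when the two distributions are known only up to a common increasing transformation. In that situation there is also a *best* rank rule. Since the distributions are usually unknown, they proposed a univariate kernel rule based on ranks. Its bandwidth was chosen for density estimation, because the probability of error could not be handled directly.

Knowledge of the distributions up to a transformation typically comes from earlier studies, made with other instruments or raters. We ask how many such studies are needed to match the best rank rule, in probability of error, in any dimension and without a model. The customary device is to pool normalized ranks, as in quantile normalization (Bolstad et al. (2003)). This can fail however many studies are available (Remark 2). The best rule uses the whole pattern of ranks and labels to locate the new observation, and there are at least exponentially many patterns.

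We show (Section 3) that about $N^{d-1}$ earlier samples of size $N$ are necessary and sufficient when the error is averaged over current training sizes below $N$. For $N^{d-1}\le B\le N^d$, the minimax excess error with $B$ samples is
$$\left(N^{d-1}/B\right)^{d/(4d-2)}N^{o(1)}.$$
The exponents are $1/2,\,1/3,\,3/10,\dots$, whereas $1/2$ is attainable in every dimension when all samples share one scale. Thus the unknown scales leave the exponent unchanged only in dimension one. In that dimension the required number of samples does not depend on their size. The rule is constructed in Section 4, and the least favourable models are described in Section 5.

The setting is an empirical Bayes problem in the sense of Robbins (1956). Comparison with an informed but invariant competitor was used by Acharya et al. (2012) and Orlitsky and Suresh (2015), for relabellings of a discrete alphabet. Universally consistent rules based on coordinatewise ranks are known (see the review in Biau et al. (2012)), but convergence to the Bayes error has no uniform rate (Devroye (1982)). We pass from entropy to risk by the method of Yang and Barron (1999). The new ingredients are the entropy bounds for laws of ranks and the matching models. A related entropy problem occurs in multivariate interval censoring, where Gao and Wellner (2013) obtained a cube-root rate, up to logarithms, under conditions on the densities.

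The results have three limitations. The sharp exponent concerns the averaged error and the range $B\le N^d$. The bounds for a single training size are weaker. Finally, we do not claim that the rule is computationally practical.

## 2. Definitions

Let $P$ be the law of $(X,Y)$, where $X\in\mathbb R^d$ and the label $Y\in\{-1,1\}$ indicates the population. The only assumption is that each coordinate of $X$ has a continuous distribution function.

For an i.i.d. sequence $(X_i,Y_i)$ from $P$, let $D_n$ consist of $Y_1,\dots,Y_n$ and the coordinatewise ranks of $X_1,\dots,X_n$. Let $S_n$ be $D_{n+1}$ with $Y_{n+1}$ removed. This is the rank information available when $Z=X_{n+1}$ is classified with $n$ training observations. The best rank rule is
$$g_n^*=\begin{cases}1,&\text{if }P(Y_{n+1}=1\mid S_n)>\tfrac12;\\-1,&\text{otherwise.}\end{cases}\tag{2.1}$$
Denote its probability of error by $L_n^*$. This is nonincreasing in $n$, since a training observation may be ignored.

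The earlier samples supply $B$ independent copies $D^{(1)},\dots,D^{(B)}$ of $D_N$, independent of the current sample. These data are unchanged when each sample undergoes its own increasing transformations of the coordinates. A *rank rule* is a sequence of possibly randomized decisions $\hat g_n(S_n;D^{(1)},\dots,D^{(B)})$ which do not depend on $P$. Put
$$\Delta_n=\Pr(\hat g_n\ne Y_{n+1})-L_n^*\ge0,\qquad 
\mathcal R_d(N,B)=\inf_{\hat g}\,\sup_P\,\frac1N\sum_{n=0}^{N-1}\Delta_n.\tag{2.2}$$
The average is the expected excess proportion of errors when the $N$ members of a new sample are classified in turn, each label being disclosed after the decision.

Throughout, $\ell=\log N$, and $c,C$ are positive constants depending only on $d$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\rho^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

## 3. Bounds for the excess error

**Theorem 3.1** *(i) For all $N\ge1$ and $B\ge2$,*
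$$\mathcal R_1(N,B)\le C\,2^{\sqrt{\log_2B}}\left(\frac{\log B}{B}\right)^{1/2}.\tag{3.1}$$
*(ii) If $d\ge2$, $N\ge N_0(d)$ and $N^{d-1}\le B\le N^d$, then*
$$\mathcal R_d(N,B)\le \ell^{C}\left(N^{d-1}/B\right)^{d/(4d-2)}.\tag{3.2}$$

**Theorem 3.2** *Let $N\ge N_0(d)$.*

*(i) If $d\ge1$ and $N^{d-1}\le B\le N^d$, then*
$$\mathcal R_d(N,B)\ge \ell^{-C}\left(N^{d-1}/B\right)^{d/(4d-2)}.\tag{3.3}$$
*(ii) If $d\ge2$ and $1\le B\le N^{d-1}\ell^{-2d-1}$, then $\mathcal R_d(N,B)\ge1/25$.*

*Both bounds also hold for $\inf_{\hat g}\sup_P\Delta_n$ at each $n$ with $N/2\le n<N$. They remain true when $X$ is required to have a density.*

**Theorem 3.3** *Let $d=1$ and $N=n+1$. For all $n\ge0$ and $B\ge1$ there is a rank rule with $\sup_P\Delta_n\le CB^{-1/9}$.*

Theorem 3.1 is derived in Section 4. The remaining proofs are in the Appendix. Theorems 3.1 and 3.2 immediately give the exponent.

**Corollary 1** *For fixed $d\ge1$ and $0\le\beta\le d$,*
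$$\lim_{N\to\infty}\frac{\log\mathcal R_d(N,\lceil N^\beta\rceil)}{\log N}=-\frac{d}{4d-2}\,\max(\beta-d+1,\,0).$$

**Corollary 2** *Let $N=2n$. Under the assumptions of Theorem 3.1, some rank rule with $2n-1$ current training observations has, for every $P$, error at most $L_n^*$ plus twice the bound in (3.1) or (3.2).*

*Proof* Draw $j$ uniformly from $\{n,\dots,2n-1\}$ and apply the rule of Section 4 to $Z$ and the first $j$ training observations. Then use $L_j^*\le L_n^*$.

**Remark 1** Suppose that all samples share one scale. Given the current training sample, (2.1) is constant on each of at most $N^d$ rectangles. Take a majority vote of the $BN$ earlier observations in each rectangle. A rectangle of probability $p$ contributes at most $(p/BN)^{1/2}$ to the excess error, so the total is at most $(N^{d-1}/B)^{1/2}$. By (3.3), this exponent is unattainable from within-sample ranks when $d\ge2$.

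**Remark 2** Consider any rule which uses the current sample only through the rank of $Z$. An example is a kernel rule, with any bandwidth, trained on the pooled normalized ranks of the earlier samples. Let $X$ be uniform on $[0,1]$ and let $Y$ alternate on $M=\lceil n^{3/4}\rceil$ equal intervals. Given a rank between $\epsilon n$ and $(1-\epsilon)n$, $Z$ has a unimodal density bounded by $O(\sqrt n)$. The conditional mean of its label is therefore $O(\sqrt n/M)$. The error of the rule tends to $1/2$, whatever $B$ is. Copying the label of a neighbour shows that $L_n^*\to0$.

## 4. Choice of the rule

We estimate the law $P_N$ of $D_N$ directly. Let $\mathcal Q$ be a finite family of laws on the values of $D_N$. Define
$$\hat Q=\frac1{B+1}\sum_{b=0}^{B}\hat Q_b,\qquad 
\hat Q_b=\frac{\sum_{Q\in\mathcal Q}Q\prod_{i\le b}Q(D^{(i)})}{\sum_{Q\in\mathcal Q}\prod_{i\le b}Q(D^{(i)})}.\tag{4.1}$$
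Since $(S_n,Y_{n+1})$ is a function of $D_N$ for $n<N$, we may define $\hat g_n$ by (2.1) with $\hat Q$ in place of $P$.

**Lemma 4.1** *If, for every $P$,*
$$\min_{Q\in\mathcal Q}\mathrm{KL}(P_N\|Q)+\frac{\log|\mathcal Q|}{B+1}\le N\kappa,$$
*then this rule satisfies $\sum_{n<N}\Delta_n^2\le2N\kappa$. In particular $\mathcal R_d(N,B)\le\sqrt{2\kappa}$.*

*Proof* The divergence of $P_N^{\otimes(B+1)}$ from the uniform mixture of the laws $Q^{\otimes(B+1)}$ is at most $(B+1)N\kappa$. By the chain rule it equals $\sum_b E\,\mathrm{KL}(P_N\|\hat Q_b)$. Convexity gives $E\,\mathrm{KL}(P_N\|\hat Q)\le N\kappa$, as in Yang and Barron (1999).

Let $\eta_n$ and $\hat\eta_n$ be the probabilities of $Y_{n+1}=1$ given $S_n$ under $P_N$ and $\hat Q$. Apply the chain rule along $S_0,D_1,S_1,\dots,D_N$ and retain the terms for the labels. Pinsker's inequality yields $2\sum_nE(\eta_n-\hat\eta_n)^2\le N\kappa$. Finally, $\Delta_n\le2E|\eta_n-\hat\eta_n|$.

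**Proposition 4.2** *There are families $\mathcal Q$ with the following properties for every $P$.*

*(i) For $d=1$ and $B\ge2$,*
$$\min_Q\mathrm{KL}(P_N\|Q)\le 2N/B,\qquad\log|\mathcal Q|\le CN\,4^{\sqrt{\log_2B}}\log B.$$
*(ii) For $d\ge2$, $N\ge N_0(d)$ and real $m$ with $1\le m\le N^{1/d}$,*
$$\min_Q\mathrm{KL}(P_N\|Q)\le \ell^CNm^{-d},\qquad\log|\mathcal Q|\le\ell^CN^dm^{d-1}.$$

Theorem 3.1 follows from Lemma 4.1 and Proposition 4.2, taking $m=(B/N^{d-1})^{1/(2d-1)}$ in part (ii).

## 5. Least favourable models

Each model is indexed by a vector $\theta$ of independent fair signs. Within the intervals specified below, coordinates are independent and uniform.

**(I)** Let $d=1$, $K=\lfloor N/\ell^2\rfloor$ and $\alpha=\ell^{-2}B^{-1/2}$. Let $X$ be uniform on $[0,1]$, which is divided into $2K$ equal intervals. On the odd intervals $Y=1$. On the $k$th even interval $Y$ has mean $\alpha\theta_k$.

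**(II)** Let $d\ge2$ and $x=B/N^{d-1}\in[1,N]$. Put
$$m=\lceil \ell^6x^{1/(2d-1)}\rceil,\qquad J=m^d,\qquad K=J\lfloor N/(J\ell^2)\rfloor,\qquad\alpha=\ell^{-2}J^{-1/2}.\tag{5.1}$$
Then $J\le N^{2/3+o(1)}$ and $K\sim N/\ell^2$.

Each axis carries consecutive unit intervals, called *slots*. From left to right there are reserved slots $R_1,\dots,R_{m+5}$, then $K/J$ *windows*, then one final slot. A window consists of $J$ *strips* followed by two slots numbered $m+3$ and $m+4$. A strip consists of slots numbered $0,\dots,m+2$.

To draw a random strip, choose a window uniformly and then a number $k\in\{1,\dots,J\}$ within it. On axes $2,\dots,d$ the number is uniform. On axis 1 it has probability
$$w_k=(2/J)\sin^2(\pi k/J).$$

An observation is of one of six kinds, each with probability $1/6$.

a) A *cut* has a uniformly chosen axis and a uniformly chosen colour $s\in\{1,\dots,m\}$. On its axis it lies in the middle third of slot $s$ of a random strip. Its other coordinates lie in $R_s$, and its label is $(-1)^s$.

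b) A *marker* is defined in the same way with $s\in\{m+1,m+2\}$.

c) A *separator* is defined in the same way with $s\in\{m+3,m+4\}$, using slot $s$ of a uniformly chosen window.

d) A *dummy* has all coordinates in $R_{m+5}$ and label $(-1)^{m+5}$.

e) A *code point* has independent random strips on the $d$ axes and a uniformly chosen vector $(s_1,\dots,s_d)$ of positive integers with sum $m$. Its *piece* $\gamma$ is the product of the slots $s_j$ of these strips. Each coordinate lies in the lower or upper third of its slot, independently and with equal probabilities. The label is $\theta_\gamma(-1)^u$, where $u$ is the number of upper thirds.

f) A *target* has its first coordinate in slot 0 of a random strip, with number $k$, and its other coordinates in the final slot. Its label has mean $\alpha(-1)^k$.

To classify a target one needs the parity of $k$. The slowly varying weights $w_k$ hide this parity. A rule which knows $\theta$ can recover it from the few code points that cuts happen to isolate, but the earlier samples rarely contain the relevant signs.

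**(III)** Take the layout of (II) with $m=d$, $J=m^d$ and $K$ as in (5.1). Strips are now uniform on all axes, and a code point in piece $\gamma$ has label $\theta_\gamma$.

## Appendix

In the upper bounds we transform each coordinate by its marginal distribution function. The ranks are almost surely unchanged. Thus the law $\mu$ of a labelled point has uniform marginals on $[0,1]^d$. We approximate the law of data finer than $D_N$; passing back to $D_N$ can only decrease the divergence.

**Proof of Proposition 4.2(i).** Put $k=\lceil\sqrt{\log_2B}\rceil$ and divide $[0,1]$ into $2^kN$ equal intervals. The joint law of the ranks and the interval memberships does not depend on $\mu$. Given these, the words formed by the ordered labels in different intervals are independent. The law of a word depends only on the interval and on the word's length $j$.

For each interval and each $j\le k$, round the $2^j$ word probabilities up to multiples of $2^{-k}/B$ and normalize. This costs at most $1/B$ in divergence for each occupied interval.

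For $j>k$ use the uniform law, at a cost of at most $j\log2$. The expected number of points in such intervals is at most $N\binom{N-1}{k}(2^kN)^{-k}\le N2^{-k^2}\le N/B$.

The total cost is at most $2N/B$. There are fewer than $2N4^k$ rounded numbers, each with at most $2^kB+1$ possible values. ∎

**Lemma A.1** *Let $\mathcal A$ be a subset of a rectangular $d$-dimensional lattice with $V$ points. Suppose that each element of $\mathcal A$ dominates coordinatewise at most $h$ elements of $\mathcal A$, itself included. Then $|\mathcal A|\le d\,h^{1/d}V^{(d-1)/d}$.*

*Proof* Assume $\mathcal A\neq\emptyset$. Let the sides of the lattice be $n_1,\dots,n_d$ and put $r_j=|\mathcal A|n_j/(dV)$. Starting from $\mathcal A_0=\mathcal A$, obtain $\mathcal A_j$ by deleting the lowest $\lceil r_j\rceil-1$ elements of $\mathcal A_{j-1}$ on each line parallel to axis $j$, or all of them if there are fewer.

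Each step deletes fewer than $|\mathcal A|/d$ elements, so $\mathcal A_d\ne\emptyset$. An element of $\mathcal A_j$ dominates at least $r_j$ elements of $\mathcal A_{j-1}$ on its line. Hence an element of $\mathcal A_d$ dominates at least $\prod r_j=|\mathcal A|^d/(d^dV^{d-1})$ distinct elements of $\mathcal A$. ∎

**Proof of Proposition 4.2(ii).** We express the law of the ranks through the masses of dyadic boxes and retain only some of these masses. The cost of omitting boxes will be quadratic in their conditional probability given the ranks.

*Step 1: boxes and clusters.* Divide each axis into $K=6dN$ equal strips. A *dyadic interval* is a strip or an interval obtained from one by repeated halving. A *box* is a product of $d$ dyadic intervals together with a label. A *cell* is a box whose sides are strips.

Link two of the $N$ points if they share a strip on some axis. Call the connected components *clusters*, and let $k_i$ be the size of the cluster of point $i$. Counting trees gives
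$$\Pr(k_1\ge k)\le\binom{N-1}{k-1}k^{k-2}(d/K)^{k-1}\le(e/6)^{k-1}.\tag{A.1}$$

Let $A_i$ be the box containing point $i$ whose side on each axis is the largest dyadic interval containing that point and no other. Call a box $a$ *relevant* if all its sides have length at least $1/(KN^2)$ and $\mu(a)\ge N^{-C_0}$.

A shorter side of $A_1$ requires another point within distance $2/(KN^2)$ on some axis, which has probability at most $N^{-2}$. There are only polynomially many boxes without a shorter side. Hence, for a suitable $C_0$,
$$\Pr(A_1\text{ is not relevant})\le2N^{-2}.\tag{A.2}$$

Divide the relevant boxes into at most $C\ell^{d+1}$ *classes*. Boxes in a class have the same label, the same side lengths and the same value of $\lfloor\log_2\mu(a)\rfloor$. On each axis they also have the same type of side: left half, right half or whole strip. Boxes in a class are disjoint.

*Step 2: the boxes to be retained.* Points $2,\dots,N$ and the ends of the strips divide the cube into a rectangular grid. Call $a$ *available* if each of its sides is a maximal dyadic interval containing none of these points. Then $a$ lies in one rectangle $G(a)$ of the grid, to which we give the label of $a$. Put
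$$e(a)=E\left[\mathbf 1\{a\text{ available}\}\frac{\mu(a)}{\mu(G(a))}\right].$$
We claim that there is a set $\mathcal K$ of relevant boxes such that
$$|\mathcal K|\le\ell^CN^dm^{d-1},\qquad e(a)\le\ell^Cm^{-d}\ \text{ for all relevant }a\notin\mathcal K.\tag{A.3}$$

Fix a class. After reflecting axes, assume that each side is a left half or a whole strip. Let $u(a)$ be the probability that $a$ is available and that some point $i\ge2$ lies in the strips of $a$ on two axes.

Given $i$ and the two axes, at most $k_i^2K^{d-2}$ available boxes of the class have this property. Indeed, an available side which is not a strip has a point in its sibling, that is, in the other half of its parent. By (A.1), $\sum_au(a)\le CN^{d-1}$. Put into $\mathcal K$ all boxes with $u(a)>m^{-d}$. Their number is at most $CN^{d-1}m^d\le CN^dm^{d-1}$.

For a side $I$ of an available box $a$, let $I^+$ be the largest dyadic interval containing $I$ in which no point $i\ge2$ lies to the left of $I$. If $I$ is not a strip, its sibling contains such a point and lies in $I^+$. If $I^+$ is not a strip, its sibling also contains such a point.

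Let $\tau$ be the vector of lengths of the intervals $I^+$. It has at most $C\ell^d$ possible values. For each value let $a_\tau$ be the box with these side lengths which contains $a$, and put
$$v=K^d\operatorname{vol}(a),\qquad t=K^d\operatorname{vol}(a_\tau).$$
Let $h(a,\tau)$ be the number of boxes of the class which lie in $a_\tau$ and are dominated coordinatewise by $a$, including $a$.

When $a$ is available and $\tau$ occurs, all these boxes lie in $G(a)$. Hence $\mu(a)/\mu(G(a))\le2/h(a,\tau)$. Outside the event defining $u(a)$, the siblings just described must be occupied by distinct points. Since the marginals are uniform and $N\le K$, this has probability at most $vt$. Therefore
$$e(a)\le u(a)+2\sum_\tau\frac{vt}{h(a,\tau)}.$$

Add to $\mathcal K$ every $a$ for which $h(a,\tau)<vtm^d$ for some $\tau$. This secures the second part of (A.3). Such boxes exist only if $v>m^{-d}$. For fixed $\tau$ there are $K^d/t$ boxes $a_\tau$, each divided into a lattice of $t/v$ boxes of the shape of $a$. By Lemma A.1 the number added is at most
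$$\frac{K^d}{t}\,d\,(vtm^d)^{1/d}(t/v)^{(d-1)/d}=dK^dm\,v^{-(d-2)/d}\le dK^dm^{d-1}.$$
Summing over $\tau$ and over the classes proves (A.3).

*Step 3: the conditional probability of an omitted box.* Let $\tilde D$ consist of $D_N$ and the cells $c_1,\dots,c_N$ of the points. Put $\xi_i=\Pr(A_i\notin\mathcal K\mid\tilde D)$. Let $\mathcal F$ be generated by points $2,\dots,N$ and the labelled grid rectangle $G$ containing point 1. Then $\tilde D$ is $\mathcal F$-measurable, and given $\mathcal F$ point 1 has law $\mu(\cdot\mid G)$.

A grid rectangle contains at most one available box of each class. For example, an available left half of given length is determined by the fact that its sibling contains the right end of the grid interval. Thus, for any subset $\mathcal A$ of a class,
$$E\left[\Pr(A_1\in\mathcal A\mid\mathcal F)^2\right]=\sum_{a\in\mathcal A}\mu(a)e(a).$$
Apply Jensen's inequality, then the Cauchy–Schwarz inequality over the classes. From (A.2) and (A.3) we obtain
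$$E\xi_1^2\le\ell^Cm^{-d}.\tag{A.4}$$

*Step 4: the approximating law.* Round the $2K^d$ cell masses up to multiples of $N^{-2}/(2K^d)$ and normalize. Generating $c_1,\dots,c_N$ independently from the rounded law costs at most $1/N$ in divergence.

Given the cells, the clusters are independent. It remains to generate, for each cluster, the orders $o$ of its points within their strips. Consider a cluster of size $k$. If $(a_i)$ is a geometrically possible value of its boxes $(A_i)$, then the event that $A_i=a_i$ for all $i$ is the event that each point $i$ lies in $a_i$. Indeed, on each axis the sides are disjoint, and the sibling of every side which is not a strip contains another side. Moreover, $(a_i)$ determines $o$. The conditional law of $o$ is therefore
$$p(o)=\sum_{(a_i)\text{ giving }o}\ \prod_i\frac{\mu(a_i)}{\mu(c_i)}.$$

Define $\hat p$ by changing the factors. If $a_i\notin\mathcal K$, replace the factor by zero. Otherwise round it down to a multiple of $N^{-C_0-2}$. Then, with the sum running over the cluster,
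$$0\le1-\hat p(o)/p(o)\le kN^{-2}+\sum_i\xi_i.\tag{A.5}$$

Normalize $\hat p$, using the uniform law if $\hat p=0$. This at most doubles its distance $\rho$ from $p$. Mix the result with the uniform law, giving the latter weight $N^{-2}$, and call the mixture $q$. There are at most $N^{dk}$ orders, so
$$\rho^2(p,q)\le8\sum_op(o)\left(1-\frac{\hat p(o)}{p(o)}\right)^2+4N^{-2},\qquad p/q\le N^{2+dk}.$$

We use the inequality $\mathrm{KL}(p\|q)\le(2+\log\max(p/q))\rho^2(p,q)$ (Birgé and Massart (1998)). Sum over the clusters and take expectations. By (A.5), the total divergence is at most
$$N^{-1}+C\ell N\,E\left[k_1^2(N^{-2}+\xi_1^2)\right].$$
By (A.1), $E k_1^2\xi_1^2\le C\ell^2E\xi_1^2+N^{-2}$. Thus (A.4) bounds the divergence by $\ell^CNm^{-d}$.

The law just constructed is specified by $\mathcal K$ and the rounded masses. These form a list of at most $\ell^CN^dm^{d-1}$ entries, each with at most $N^C$ possible values. Let $\mathcal Q$ consist of the laws of $D_N$ obtained as $\mu$ varies. ∎

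**Proof of Theorem 3.2.** Fix $N/2\le n<N$ and write $Y=Y_{n+1}$. Let $\mathcal E$ be an event determined by $S_n$, and let $g_\theta$ be a decision based on $\theta$ and $S_n$. The rule which uses $g_\theta$ on $\mathcal E$ and $\hat g_n$ elsewhere has error at least $L_n^*$. Hence the mean $\bar\Delta_n$ of $\Delta_n$ over $\theta$ satisfies
$$\bar\Delta_n\ge\tfrac12E\left[\mathbf 1_{\mathcal E}\,Y(g_\theta-\hat g_n)\right].\tag{A.6}$$
The models do not depend on $n$, and all estimates below are uniform in $n$ and $\hat g$. It therefore suffices to bound (A.6) and then average over $n$. Where a decoding procedure fails, its output is defined arbitrarily.

*Model (I).* Put $r=\lceil\ell^{3/2}\rceil$. Let $\Omega$ be the event that each interval contains at least $r$ training points and no even interval contains $r$ consecutive equal labels. Then
$$\Pr(\Omega^c)\le2Ke^{-c\ell^2}+2N(3/4)^r\le N^{-2}.$$
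On $\Omega$, the runs of at least $r$ equal training labels correspond one to one to the odd intervals. Call these runs long.

Let $\mathcal E$ be the event that $Z$ has two neighbours and neither belongs to a long run. On $\Omega\cap\mathcal E$, $Z$ lies in an even interval. Its index $k$ is the number of long runs to the left of $Z$. Take $g_\theta=\theta_k$.

Suppose that $Z$ lies in the $k$th even interval. With probability tending to one, that interval has at least $r$ training points on each side of $Z$, and then $\Omega$ implies $\mathcal E$. Changing $\theta_k$ changes the law of all labelled observations by a divergence of at most $C(B+1)N\alpha^2/K\to0$. So $\hat g_n\ne\theta_k$ with conditional probability $1/2-o(1)$. By (A.6),
$$\bar\Delta_n\ge\alpha(1/4-o(1))-N^{-2}.$$
This proves (3.3) for $d=1$.

*Model (II), Step 1: reading the ranks.* Let $\Omega$ be the event that the training sample meets the following slots: every reserved slot, every separator slot, every marker slot on axes $2,\dots,d$, and every marker slot on axis 1 in a strip with $0.1J\le k\le0.95J$. Each has probability at least $c/K$. Hence $\Pr(\Omega^c)\le CKe^{-c\ell^2}$.

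On $\Omega$, the first $m+4$ runs of training labels along any axis consist exactly of the points in $R_1,\dots,R_{m+4}$. Since $d\ge2$, this identifies every cut, marker and separator, together with its colour and axis. Counting runs of separator colours then identifies windows. Counting runs of marker colours identifies strips on axes $2,\dots,d$.

Let $\mathcal E$ be the event that, on axis 2, $Z$ lies to the right of all separators of that axis. It differs from the event that $Z$ is a target only on $\Omega^c$, or when $Z$ is the rightmost non-target on axis 2. The difference has probability $O(1/N)$. Write $k$ for the number of the strip of a target $Z$. Then (A.6) gives
$$\bar\Delta_n\ge\frac{\alpha}{12}\,E\left[(-1)^k(g_\theta-\hat g_n)\mid Z\text{ is a target}\right]-O(1/N).\tag{A.7}$$
In Steps 2 and 3 we condition on $Z$ being a target.

*Step 2: a rule which knows $\theta$.* With probability at least $0.9$ we have $0.1J\le k\le0.9J$. Assume this and $\Omega$. Counting marker runs from $Z$ identifies, for each $1\le i\le J/20$, the cuts and code points in strip $k+i$ of its window on axis 1.

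Call one of these code points *exposed* if there are colours $s_1+\dots+s_d=m$ such that, on each axis $j$, its strip contains a cut of colour $s_j$ to its right. Its own slot numbers are at most the $s_j$ and also sum to $m$, so they equal the $s_j$. It therefore lies in the lower third on every axis. Its label is $\theta_\gamma$, and its piece $\gamma$ is known apart from the value of $k$.

Let $g_\theta=(-1)^{k'}$, where $k'$ is the smallest value in $[0.1J,0.9J]$ under which all exposed labels agree with $\theta$. The true value always agrees. Suppose that $W$ distinct pieces contain exposed points. A false value imposes $W$ equalities between signs of pieces and signs of their translates by a fixed nonzero shift. The graph of these equalities is a union of paths. Positions are independent of $\theta$, so the equalities hold with probability $2^{-W}$.

We show that $W\ge\ell^2$ with probability tending to one. Exposure is preserved when points are added, so we may use a Poisson sample of mean $N/4$, whose size exceeds $n$ with vanishing probability. With probability tending to one, each of the $\lfloor J/20\rfloor$ strips contains a code point lying in lower thirds only. Choose one from each strip.

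The strips of the chosen points on the other axes are independent and uniform. Since $J/K\to0$, with probability tending to one at least $J/50$ of the chosen points share no strip with another. Cuts are independent of code points and independent in different slots. These points are thus exposed independently, each with probability at least $(c\ell^2/m)^d$. The corresponding binomial mean is at least $c\ell^{2d}\ge c\ell^4$, which proves the assertion.

As $J2^{-\ell^2}\to0$, we conclude that
$$E\left[(-1)^kg_\theta\right]\ge0.8-o(1).\tag{A.8}$$

*Step 3: a rule which does not know $\theta$.* Condition also on the window $\omega$ of $Z$ on axis 1. Enlarge the data by recording all kinds, coordinates and known labels, with one exception. When a code point is alone in its slot on some axis, within its own sample, only the slot is recorded for that coordinate. This record determines the ranks.

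Call a code point *open* if it shares its slot on every axis. Given the recorded positions and $\theta$, the labels of the code points which are not open are independent fair signs. This is because each involves an unrecorded choice between a lower and an upper third.

Each slot used by code points has probability at most $C/(Km)$. One point occupies two specified such slots on different axes with probability at most $C/K^2$. So a code point in a given piece is open with probability at most
$$\zeta=C(N/(Km))^d+CN/K^2\le C\ell^{2d}/J.$$

Let $F$ be the event that an open code point of the current sample in $\omega$ has the same piece as another open code point of any sample. Each piece has probability at most $C/(K^dm^{d-1})$. Treating earlier samples and the current sample separately, we get from (5.1)
$$\Pr(F)\le C\,\frac{NJ}{K}\cdot\frac{BN\zeta^2+N}{K^dm^{d-1}}\le\frac{Cx\,\ell^{6d+2}}{m^{2d-1}}+\frac{Cm\,\ell^{2d+2}}{N^{d-1}}\to0.$$

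The event $F$ is determined by the recorded positions. Outside $F$, each open code point of the current sample in $\omega$ uses a sign $\theta_\gamma$ which occurs nowhere else in the record. We may therefore replace all current code labels in $\omega$ by independent fair signs. This changes the law of the record by $o(1)$ in total variation.

After this replacement, and given $\theta$, the current training points are i.i.d. from a law $P^0$. Let $T$ move strip $i$ of $\omega$ onto strip $i+1$ on axis 1, for $1\le i<J$, and leave all other observations in place. Since $w_J=0$, applying $T$ to the current sample and to $Z$ preserves all ranks and reverses $(-1)^k$.

Within $\omega$, the map $T$ only shifts the weights $w_i$ and reverses the means of the target labels. With $w_0=0$ we have $\sum_i(\sqrt{w_i}-\sqrt{w_{i-1}})^2\le CJ^{-2}$. Thus
$$n\,\rho^2(P^0,P^0T^{-1})\le C\frac{NJ}{K}\left(J^{-2}+\alpha^2\right)\to0.$$
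The corresponding squared distance for $Z$ is at most $CJ^{-2}$. So applying $T$ changes the joint law by $o(1)$ in total variation, and
$$E\left[(-1)^k\hat g_n\right]=-E\left[(-1)^k\hat g_n\right]+o(1).$$
This expectation is therefore $o(1)$. Since $\alpha\ge N^{-1/3-o(1)}$, (A.7) and (A.8) give $\bar\Delta_n\ge\alpha/20$. This proves (3.3) for $d\ge2$.

*Model (III).* Decode as in Step 1, with $\Omega$ now requiring all marker slots to be occupied. Let $\mathcal E$ be the event that on each axis $Z$ lies between two markers of that axis. Up to probability $o(1)$, this is the event that $Z$ is a code point. Its piece $\gamma$ can then be read from $S_n$, and $g_\theta=\theta_\gamma$ is correct.

The probability that this piece contains any other observation is at most $(B+1)N/K^d\to0$. If it contains none, its sign is independent of the data. Thus (A.6) gives $\bar\Delta_n\ge1/12-o(1)$, and $\mathcal R_d\ge1/24-o(1)$. ∎

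**Proof of Theorem 3.3.** We may assume that $B$ is large. By Proposition 4.2(i), Lemma 4.1 applies with $\kappa=B^{-1+o(1)}$, uniformly in $N$. If $N\le B^{3/4}$, it gives $\Delta_n\le B^{-1/8+o(1)}$ directly.

Otherwise put $M=\lceil NB^{-3/4}\rceil\ge2$ and $s=\lceil NB^{-1/2}\rceil\le N/2$. Draw $j$ uniformly from $\{N-s,\dots,N-1\}$ and apply the rule of Section 4 to $Z$ and the first $j$ training points. Its excess error over $L_n^*$ is at most
$$(2N\kappa/s)^{1/2}+s^{-1}\sum_j(L_j^*-L_n^*).\tag{A.9}$$

Divide $[0,1]$ into $M$ equal intervals. Let $V_i$ be the index of the interval containing $X_i$, and put $\mathbf V_j=(V_1,\dots,V_j)$. Let $\lambda_j\le L_j^*$ be the least error in predicting $Y_{j+1}$ from $(S_j,\mathbf V_{j+1})$. Let $I_j$ be the mutual information of $Y_{j+1}$ and $\mathbf V_{j+1}$ given $S_j$. As in Lemma 4.1,
$$L_j^*-\lambda_j\le\sqrt{2I_j}.$$

Write $\mathsf H$ for Shannon entropy. Since $S_j$ determines $D_j$,
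$$\mathsf H(\mathbf V_{j+1}\mid D_{j+1})\le\mathsf H(\mathbf V_j\mid D_j)+\mathsf H(V_{j+1}\mid\mathbf V_j,S_j)-I_j.\tag{A.10}$$
The index $V_{j+1}$ lies between those of the two neighbours of $X_{j+1}$, a missing neighbour being given index $1$ or $M$. By exchangeability the expected difference of these two indices is at most $2M/(j+1)$. Since $\log(1+y)\le y$, the same quantity bounds $\mathsf H(V_{j+1}\mid\mathbf V_j,S_j)$.

Further, $\mathbf V_j$ is determined by the ranks and the $M$ interval counts. Hence $\mathsf H(\mathbf V_j\mid D_j)\le\log\binom{j+M}{M}\le CM\log B$. Summing (A.10) over the $s$ values of $j$ yields $\sum_jI_j\le CM\log B$.

Given the interval memberships, the data in different intervals are independent. So $\lambda_j$ depends on $j$ only through the $\mathrm{Bin}(j,1/M)$ number of training points in the interval of $Z$. Increasing $j$ by one changes this law in total variation by $1/M$ times its largest atom, which is at most $C(NM)^{-1/2}$ in all. Therefore
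$$\lambda_j\le\lambda_n+Cs(NM)^{-1/2}\le L_n^*+Cs(NM)^{-1/2}.$$
It follows that (A.9) is at most
$$(2N\kappa/s)^{1/2}+C(M\log B/s)^{1/2}+Cs(NM)^{-1/2}\le B^{-1/8+o(1)}.\qquad∎$$
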